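\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\HH}{\mathbb H}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\qj}{\mathbf j}
\newcommand{\half}{\tfrac12}
\newcommand{\av}[1]{\big\langle #1\big\rangle}

\begin{document}

\title[An Entropy Bound in the Blaschke--Petkantschin Formula]
{An Entropy Bound for the Grassmannian Factor in the Blaschke--Petkantschin Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In [arXiv:1701.04505], P.~J.~Forrester computes moments of real, complex and quaternion random
determinants from the Blaschke--Petkantschin formula, using that the span of independent isotropic
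vectors is uniform on the Grassmannian. For $N<n$ independent vectors in dimension $n$ with a
general common law, we bound the relative entropy of the span from below by the errors in the
corresponding formulas for the mean logarithm of the determinant. For $N=n-1$ the bound is optimal
over all three fields, and a finite entropy attains it exactly when the directions are those of a
centred Gaussian vector. Over $\C$ we obtain an optimal bound for every $N$, assuming that the mean
logarithm of the $n\times n$ determinant is finite. The main step is a sharp Moser--Trudinger
inequality for logarithmic potentials on real and quaternion projective spaces of any dimension.
\end{abstract}

\maketitle

\section{Introduction}\label{s1}
A basic operation in integral geometry is to describe $N$ vectors by their span, together with their
coordinates in it. Let $\F=\R,\C,\HH$ according as $\beta=1,2,4$, and let $1\le N<n$. For vectors
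$m_k^n\in\F^n$, with coordinates $m_k^N\in\F^N$ in an orthonormal basis of their span, the
Blaschke--Petkantschin formula reads
\begin{equation}\label{BP}
\prod_{k=1}^N \dd m_k^n=c_{\beta,n,N}\,\big|\det[m_k^N]_{k=1}^N\big|^{\beta(n-N)}
\prod_{k=1}^N\dd m_k^N\;\dd\omega_{N,n}.
\end{equation}
Here $\omega_{N,n}$ is the invariant probability measure on the Grassmannian $G_{N,n}$. In the real
case this form is due to Miles \cite{Mi71}. Forrester \cite{Fo17}, building on Moghadasi
\cite{Mo12}, derived it in all three cases from the matrix polar decomposition, and used it to
evaluate the moments of $\det M^\dagger M$ for $M$ with independent Gaussian or uniform columns.
The evaluations rest on the span being distributed as $\omega_{N,n}$, so that the last factor in
\eqref{BP} can be integrated out.

Our aim is to find how nearly this property can survive for other independent, identically
distributed columns. Only their directions matter, so take them to be unit vectors, with law $\mu$
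on projective space. Let $\sigma$ be the uniform law, let $M_k$ be the matrix of the first $k$
columns, and set
\begin{equation}\label{ak}
a_k=a_k(\mu)=\half\av{\log\det M_k^\dagger M_k}_\sigma-\half\av{\log\det M_k^\dagger M_k}_\mu .
\end{equation}
The first term is the derivative at exponent zero of a moment formula of \cite{Fo17}, and $a_k$ is
the error made by applying that formula to $\mu$. Suppose that $N$ columns are almost surely
linearly independent, and let $D_N$ be the relative entropy of the law of their span with respect
to $\omega_{N,n}$. We will show that, whenever $D_N$ is finite,
\begin{equation}\label{main}
D_N\ \ge\ \beta\big(Na_{N+1}-(N+1)a_N\big).
\end{equation}
The right side is positive unless $\mu=\sigma$. For $n=N+1$, equality holds exactly when $\mu$ is
the law of the direction of a centred Gaussian vector over $\F$, with any nonsingular covariance.
These examples satisfy $D_N=\beta(Na_n-na_N)$ for every $N<n$. For $\beta=2$ we show that they
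remain extremal in every codimension:
\begin{equation}\label{mainC}
D_N\ \ge\ 2\,(Na_n-na_N)\qquad\text{whenever }a_n<\infty .
\end{equation}
For $\beta=1,4$ and $n>N+1$ we prove only \eqref{main}, and do not claim that it is optimal.

Behind \eqref{main} is an inequality of Moser--Trudinger type for the potential
$\int\log|x^\dagger\xi|\,\dd\mu(x)$, Theorem \ref{MT} below. For $n=2$ projective space is the
sphere $S^\beta$. The inequality is then contained in those of Lebedev--Milin, Onofri \cite{On82}
and Beckner \cite{Be93}, and \eqref{main} is the logarithmic Hardy--Littlewood--Sobolev inequality
\cite{Be93,CL92}. For $\beta=2$ and any $n$, Theorem \ref{MT} turns out to be a case of the
Ding--Tian inequality of K\"ahler geometry \cite{DT92,BBGZ13}. Berman \cite{Be23} has asked for
analogues of the latter on the real points of a variety, and has treated the real projective line.
To our knowledge the cases $\beta=1,4$ with $n\ge3$ are new, as is \eqref{mainC} for $1<N<n-1$.

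Section \ref{s2} gives the properties of the $a_k$ that we need, and the Gaussian example. The
Moser--Trudinger inequality is proved in Section \ref{s3}. In contrast to \eqref{BP}, each field
requires its own argument: polynomial interpolation and transport over $\R$, Berndtsson's convexity
theorem over $\C$, and a comparison between $n$ quaternion columns and $2n$ complex columns over
$\HH$. The entropy bounds are deduced in Section \ref{s4}.

\section{Logarithmic Moments of Determinants}\label{s2}
Scalars act on $\F^n$ from the right. We write $\PP F$ for the projective space of a subspace $F$,
with points represented by unit vectors, and $P_F$ for the orthogonal projection onto $F$. For
$M=[x_1\cdots x_k]$ put
\[
V(x_1,\dots,x_k)=(\det M^\dagger M)^{1/2}
=\prod_{l=1}^k\operatorname{dist}\big(x_l,\operatorname{Span}\{x_1,\dots,x_{l-1}\}\big).
\]
As in \cite{Fo17}, for $\beta=4$ each doubly degenerate eigenvalue is counted once. For unit
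vectors $V\le1$, so $a_k\in(-\infty,\infty]$, and $a_{k+1}<\infty$ implies $a_k<\infty$. Also
$a_0=a_1=0$.

For a probability measure $\mu$ on $\PP\F^n$ and $\xi\neq0$ define
\[
u_\mu(\xi)=\int\log|x^\dagger\xi|\,\dd\mu(x),\qquad \varphi_\mu=u_\mu-u_\sigma .
\]
Then $\varphi_\mu$ is a function on $\PP\F^n$, bounded above, with $\int\varphi_\mu\,\dd\sigma=0$.
Call $\mu$ \emph{regular} if it has a smooth positive density. In that case $\varphi_\mu$ is smooth
and $a_n<\infty$.

Let $\bar\varphi_\mu(F)$ be the uniform mean of $\varphi_\mu$ over $\PP F$. The mean of
$\log|x^\dagger\xi|$ over $\xi\in\PP F$ is $\log\|P_Fx\|$ plus a constant depending only on
$\dim F$. Hence
\begin{equation}\label{mean}
\bar\varphi_\mu(F)=\av{\log\|P_Fx\|}_\mu-\av{\log\|P_Fx\|}_\sigma ,
\end{equation}
and so, if $k<n$ and $a_{k+1}<\infty$,
\begin{equation}\label{step}
a_{k+1}-a_k=-\av{\bar\varphi_\mu(x_1^\perp\cap\dots\cap x_k^\perp)}_\mu .
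\end{equation}
For $A$ invertible, let $\sigma_A$ be the image of $\sigma$ under $A$. It is the law of the
direction of a Gaussian vector with covariance $AA^\dagger$, and we call it \emph{angular Gaussian}.

\begin{proposition}\label{basic}
Let $\mu$ be a probability measure on $\PP\F^n$, $n\ge2$.
\begin{enumerate}
\item[(a)] The function $a_n$ is weakly lower semicontinuous. There are regular $\mu_j\to\mu$ with
$a_n(\mu_j)\le a_n(\mu)$, and $\varphi_{\mu_j}\to\varphi_\mu$ in $L^1(\sigma)$ and almost everywhere.
\item[(b)] If $1\le k<n$ and $a_{k+1}<\infty$, then $b_k:=a_{k+1}-2a_k+a_{k-1}\ge0$. Moreover
$b_1=a_2$ vanishes only for $\mu=\sigma$.
\item[(c)] If $A$ is invertible and $u_\mu(\xi)-\log\|A^\dagger\xi\|$ is almost everywhere
constant, then $\mu=\sigma_A$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $|y^\dagger z|^2=\operatorname{Re}\operatorname{Tr}(yy^\dagger zz^\dagger)$, each term of
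\begin{equation}\label{pd}
-\log(1-|y^\dagger z|^2)=\sum_{l\ge1}\frac{|y^\dagger z|^{2l}}l,\qquad \|y\|,\|z\|\le1,
\end{equation}
is a positive semidefinite kernel.

(a) For $B>0$ put $f(y)=1+y^\dagger B^{-1}y$ and $\tilde y=B^{-1/2}y/f(y)^{1/2}$. Then
\[
\det(B+yy^\dagger+zz^\dagger)=\det B\;f(y)f(z)\,(1-|\tilde y^\dagger\tilde z|^2).
\]
By \eqref{pd}, the weakly continuous function
$\mu\mapsto\av{\log\det(\epsilon I+M_nM_n^\dagger)}_\mu$ has nonpositive second derivative along
segments of probability measures, and so is concave. It decreases to $2\av{\log V}_\mu$ as
$\epsilon\downarrow0$, which gives the semicontinuity. Now let $\mu_j$ be the average of the unitary
images of $\mu$ against a smooth positive approximate identity on the unitary group of $\F^n$.
Jensen's inequality, followed by $\epsilon\downarrow0$, gives $a_n(\mu_j)\le a_n(\mu)$. The function
$\varphi_{\mu_j}$ is the same average of $\varphi_\mu$. It therefore converges in $L^1$, and almost
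everywhere along a subsequence.

(b) With $\gamma=\mu-\sigma$ we have
\[
b_k=-\Big\langle\iint\log V(x_1,\dots,x_{k-1},y,z)\,\dd\gamma(y)\,\dd\gamma(z)\Big\rangle_\mu .
\]
Let $\hat y,\hat z$ be the normalised projections of $y,z$ orthogonal to $x_1,\dots,x_{k-1}$. The
integrand is $\half\log(1-|\hat y^\dagger\hat z|^2)$ plus terms free of $y$ or of $z$. All the terms
are nonpositive, hence separately integrable, and $\gamma$ has mass zero. So \eqref{pd} gives
$b_k\ge0$. If $b_1=0$, then $\gamma$ annihilates every polynomial in the real components of
$yy^\dagger$, and so $\gamma=0$.

(c) Replacing $\mu$ by its image under $A^{-1}$, we may assume that $\varphi_\mu=0$ almost
everywhere. Then $\varphi_{\mu_j}\equiv0$, so $a_2(\mu_j)=0$ by \eqref{step}. Thus $\mu_j=\sigma$
for all $j$.
\end{proof}

The example which will attain our bounds can be read off from \eqref{BP}.

\begin{proposition}\label{ex}
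For $\mu=\sigma_A$ and $1\le N<n$ we have
\[
D_N=\beta(Na_n-na_N),\qquad \log\int e^{-\beta n\varphi_\mu}\,\dd\sigma=\beta a_n .
\]
\end{proposition}

\begin{proof}
Scale $A$ so that $\det A^\dagger A=1$, and put $c=\av{\log\|Ay\|}_\sigma$. Then
\[
a_k=kc-\Big\langle\log\frac{V(Ay_1,\dots,Ay_k)}{V(y_1,\dots,y_k)}\Big\rangle_\sigma,\qquad a_n=nc .
\]
Let $J(E)$ be the factor by which $A^{-1}$ multiplies $V$ on $E\in G_{N,n}$. Multiply \eqref{BP} by
$\prod_ke^{-\|A^{-1}m_k\|^2}$ and change variables linearly within $E$. Comparison with the case
$A=I$ shows that the span has density $J(E)^{-\beta n}$. Hence $D_N=\beta n(Nc-a_N)$, which is the
first formula. For the second, $\varphi_\mu(\xi)=\log\|A^\dagger\xi\|-c$ on unit vectors, while
$\int\|A^\dagger\xi\|^{-\beta n}\dd\sigma=1$ because $A^\dagger$ preserves volume.
\end{proof}

\section{A Moser--Trudinger Inequality}\label{s3}
For general $\mu$ the second formula of Proposition \ref{ex} becomes an inequality.

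\begin{theorem}\label{MT}
Let $\beta\in\{1,2,4\}$ and $n\ge2$, and let $\mu$ be a probability measure on $\PP\F^n$ with
$a_n<\infty$. Then
\begin{equation}\label{eMT}
\log\int e^{-\beta n\varphi_\mu}\,\dd\sigma\ \le\ \beta\,a_n(\mu),
\end{equation}
with equality if and only if $\mu$ is angular Gaussian.
\end{theorem}

By Proposition \ref{basic}(a) and Fatou's lemma, it suffices to prove \eqref{eMT} for regular
$\mu$. In view of Proposition \ref{ex}, it then remains to show that equality forces a general
$\mu$ to be angular Gaussian. We take the three fields in turn.

\subsection{Moser--Trudinger Inequality --- Real Version}
Let $d=n-1$ and let $\mu$ be regular. Use the chart $\xi=(1,t)$, $t\in\R^d$, and write
$u(t)=u_\mu((1,t))$. The polynomials in $t$ of degree at most $k$ have dimension
$h_k=\binom{k+d}d$. For $h_k$ points $t^1,t^2,\dots$ let $\Delta(t^1,t^2,\dots)$ be the Vandermonde
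determinant formed from the monomials. We bound $|\Delta|$ from above for all configurations, and
then evaluate it on one adapted to $\mu$. The upper bound uses the interpolation basis of Chung and
Yao \cite{CY77}.

\begin{proposition}\label{upper}
Let $L(\mu)=\av{\log|\det M_n|}_\mu$. As $k\to\infty$, uniformly in the points,
\begin{equation}\label{eupper}
L(\mu)+\frac n{kh_k}\log|\Delta(t^1,\dots,t^{h_k})|\ \le\ \frac n{h_k}\sum_{l=1}^{h_k}u(t^l)+o(1).
\end{equation}
\end{proposition}

\begin{proof}
Take $m=k+d$ vectors $x_1,\dots,x_m$. For each $d$-subset $I$ of the indices let
$Q_I(\xi)=\prod_{j\notin I}x_j^T\xi$. These are $h_k$ forms of degree $k$. We claim that the
determinant $C$ of their coefficients is
\[
C=\pm\prod_{|J|=n}\det[x_j]_{j\in J}.
\]
Define $\xi_I$ by $x^T\xi_I=\det[x,(x_j)_{j\in I}]$. The matrix $[Q_I(\xi_{I'})]$ is diagonal, so
$C$ divides $\prod_J(\det[x_j]_{j\in J})^n$ in the ring of integer polynomials. The factors are
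irreducible, and by symmetry they occur in $C$ to a common power. The degree of $C$ in $x_1$ is
$\binom{m-1}d$, which is the number of $J$ containing $1$. The power is therefore one, as claimed.

Now draw the $x_j$ independently from $\mu$, so that
$\av{\log|C|}=\binom mnL(\mu)=kh_kL(\mu)/n$. On the unit sphere,
\[
\log|Q_I(\xi)|\le\sum_{j=1}^m\log\max(|x_j^T\xi|,\epsilon)+d\log(1/\epsilon),\qquad 0<\epsilon<1 .
\]
For fixed $\epsilon$ the sum obeys the law of large numbers in mean, uniformly in $\xi$. By Dini's
theorem the mean of a summand tends uniformly to $u_\mu$ as $\epsilon\downarrow0$. Thus
\[
\Big\langle\sup_{I,\,\xi\ne0}\big(\log|Q_I(\xi)|-ku_\mu(\xi)\big)\Big\rangle\le o(k).
\]
Finally $|C\Delta|=|\det[Q_I((1,t^l))]|\le h_k!\prod_l\max_I|Q_I((1,t^l))|$. Take logarithms,
average, and use $\log h_k!=o(kh_k)$.
\end{proof}

Introduce coordinates $y\in\R^d$ by
\begin{equation}\label{ty}
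t_i=y_i\prod_{j<i}(1+y_j^2)^{1/2},\qquad\text{so that}\qquad 1+\|t\|^2=\prod_{j=1}^d(1+y_j^2).
\end{equation}
If $\xi$ is proportional to a standard Gaussian vector $(g_0,\dots,g_d)$, then
$y_i=\operatorname{sgn}(g_0)\,g_i/(g_0^2+\dots+g_{i-1}^2)^{1/2}$. So under $\sigma$ the $y_i$ are
independent, with densities $p_i(y)\propto(1+y^2)^{-(i+1)/2}$. With $\chi_i$ the length of a
standard Gaussian vector in $\R^i$, put
\[
\lambda_i=\av{\half\log(1+y_i^2)}_\sigma=\av{\log\chi_{i+1}}-\av{\log\chi_i}.
\]
The same representation, with Gram--Schmidt orthogonalisation for the determinant, gives
\begin{equation}\label{round}
u_\sigma((1,t))=\sum_{i=1}^d\big(\half\log(1+y_i^2)-\lambda_i\big),\qquad
L(\sigma)=-\sum_{i=1}^di\lambda_i .
\end{equation}

Our configuration is built from the probability measures
\[
\dd\nu_r(y)=\frac{\dd y}{\pi(1+y^2)\sqrt{1-r^2(1+y^2)}}\quad\text{on }\ r^2(1+y^2)<1,\qquad 0\le r<1 .
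\]
Thus $\nu_r$ is the law of $\tan\vartheta$, where $|\vartheta|\le\pi/2$,
$\sin\vartheta=\sqrt{1-r^2}\cos\Theta$ and $\Theta$ is a uniform angle. In particular its tails are
dominated by those of the Cauchy law $\nu_0$.

\begin{proposition}\label{oned}
For $i=1$ let $R=R'=0$. For $i\ge2$ let $(R,R')$ have density $i(i-1)r^{i-1}(r')^{-2}$ on
$0<r<r'<1$, so that $R'$ has density $(i-1)r^{i-2}$. Given $(R,R')$, draw $Y,Y'$ independently from
$\nu_R,\nu_{R'}$, and then draw $W$ uniformly between $Y$ and $Y'$. Both $Y'$ and $W$ have density
$p_i$, and
\begin{equation}\label{YY}
\av{\log|Y-Y'|}=i\lambda_i-\sum_{j<i}\lambda_j .
\end{equation}
\end{proposition}

\begin{proof}
For $i=1$ these are standard properties of the Cauchy law, with $\lambda_1=\log2$. Let $i\ge2$. The
law of $Y'$ follows by scaling $r$ by $(1+y^2)^{1/2}$ in the mixing integral. For $r>0$ the
Stieltjes transform of $\nu_r$ is
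\[
g_r(z)=\int\frac{\dd\nu_r(y)}{z-y}=\frac1{1+z^2}\Big(z+\frac1{\sqrt{r^2(1+z^2)-1}}\Big),
\]
with the root asymptotic to $rz$. Indeed the right side has no poles at $\pm\mathrm i$, vanishes at
infinity, and has the correct jump. On the support its real part is $x/(1+x^2)$. So there
$\int\log|x-y|\,\dd\nu_r(y)-\half\log(1+x^2)$ is constant, equal to its value
$\av{\log|\tan\vartheta|}$ at $x=0$. Since $\av{\log\cos\vartheta}=\log\frac{1+r}2$ and
$\av{\log|\sin\vartheta|}=\log\frac{\sqrt{1-r^2}}2$, we obtain
\begin{equation}\label{rr}
\iint\log|y-y'|\,\dd\nu_r(y)\,\dd\nu_{r'}(y')=\half\log\frac{1-r}{1+r}-\log\frac{1+r'}2,
\qquad 0\le r\le r'<1,
\end{equation}
the case $r=0$ being the Cauchy law again. On averaging, the last term contributes
\[
\av{\half\log(1+Y'^2)}=\lambda_i=\int_0^1\frac{r^{i-1}}{1+r}\,\dd r .
\]
The first contributes $-\int_0^1\Pr(R>r)(1-r^2)^{-1}\dd r$, where
\[
\Pr(R>r)=(1-r)\big(1+r+\dots+r^{i-2}-(i-1)r^{i-1}\big).
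\]
This equals $(i-1)\lambda_i-\sum_{j<i}\lambda_j$, and \eqref{YY} follows.

For the law of $W$, fix $z\notin\R\cup\{\pm\mathrm i\}$ and let
\[
G(w)=\int_1^wg_{1/v}(z)\,\dd v=\frac{zw-\sqrt{1+z^2-w^2}}{1+z^2}.
\]
Then $(1+z^2)G^2-2zwG+w^2-1=0$, so $(1+z^2)GG'=z(wG)'-w$. By the law of $Y'$, the Stieltjes
transform of $p_i$ is $s(z)=(i-1)\int_1^\infty w^{-i}G'\,\dd w$. Also
\[
\av{(z-W)^{-2}}=\av{(z-Y)^{-1}(z-Y')^{-1}}=i(i-1)\int_1^\infty w^{-i-1}GG'\,\dd w .
\]
An integration by parts, using $G(1)=0$ and $G(w)=O(w)$, now gives
\[
(1+z^2)\av{(z-W)^{-2}}=(i+1)z\,s(z)-i .
\]
On the other hand, integrating $((1+y^2)p_i)'=(1-i)yp_i$ against $(z-y)^{-1}$ gives
$-(1+z^2)s'(z)=(i+1)z\,s(z)-i$. Hence $W$ has Stieltjes transform $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MT} for $\beta=1$]
\emph{Transport.} Let $Z=\int e^{-n\varphi_\mu}\dd\sigma$ and $\tau=Z^{-1}e^{-n\varphi_\mu}\sigma$.
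In the coordinates $y$, let $S$ be the Knothe map \cite{Kn57} from $\sigma$ to $\tau$. Thus
$S_i=S_i(y_1,\dots,y_i)$ is increasing in $y_i$, and carries $p_i$ to the conditional law of the
$i$-th coordinate under $\tau$, given that the earlier ones are $S_1,\dots,S_{i-1}$. These
conditional densities are jointly continuous and within constant factors of $p_i$. Comparing tails
shows $1+|S_i|\asymp1+|y_i|$, and therefore $\log\partial_iS_i$ is bounded and continuous.

Put $\delta_i=\av{\half\log(1+S_i^2)}_\sigma-\lambda_i$. Averaging the logarithm of the change of
variables formula for $S$ gives
\begin{equation}\label{cov}
-n\int\varphi_\mu\,\dd\tau-\log Z=\sum_{i=1}^d\Big((i+1)\delta_i-\av{\log\partial_iS_i}_\sigma\Big).
\end{equation}
Let $T_i=S_i\prod_{j<i}(1+S_j^2)^{1/2}$ be the $t$-coordinates of $S(y)$. By \eqref{round},
\begin{equation}\label{uT}
\av{u(T)}_\sigma=\int\varphi_\mu\,\dd\tau+\sum_{i=1}^d\delta_i .
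\end{equation}

\emph{The configuration.} Consider all strings $(\alpha_1,\dots,\alpha_i)$ of nonnegative integers
with $1\le i\le d$ and $s_i:=\alpha_1+\dots+\alpha_i\le k$, and put $s_0=0$. Attach to each an
independent variable $y(\alpha_1,\dots,\alpha_i)$ with law $\nu_r$, where $r=s_{i-1}/(s_i+1)$. Set
\[
t_i(\alpha_1,\dots,\alpha_i)=T_i\big(y(\alpha_1),\dots,y(\alpha_1,\dots,\alpha_i)\big).
\]
Each of the $h_k$ strings $\alpha$ of length $d$ gives a point $t(\alpha)$ with these coordinates.
The Newton polynomial
\[
\prod_{i=1}^d\ \prod_{0\le b<\alpha_i}\big(t_i-t_i(\alpha_1,\dots,\alpha_{i-1},b)\big)
\]
is the monomial with exponent $\alpha$ plus terms of lower degree. It vanishes at $t(\alpha')$
whenever $\alpha'$ precedes $\alpha$ lexicographically. Hence, on this configuration,
\begin{equation}\label{tree}
\log|\Delta|=\sum_{i=1}^d\ \sum_{\alpha}\ \sum_{0\le b<\alpha_i}
\log\big|t_i(\alpha_1,\dots,\alpha_i)-t_i(\alpha_1,\dots,\alpha_{i-1},b)\big| .
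\end{equation}

\emph{The limit.} We substitute \eqref{tree} in \eqref{eupper}, average, and let $k\to\infty$.
Recall that for uniform order statistics $U_1<U_2<\cdots$ the ratios $U_{j-1}/U_j$, $j\ge2$, are
independent with densities $(j-1)r^{j-2}$. For uniformly chosen $\alpha$, the vector
$(s_1,\dots,s_d)/k$ tends in law to the order statistics of $d$ uniform variables. By Proposition
\ref{oned}, the variables $y$ along $\alpha$ tend in law to $\sigma$. Their tails are dominated by
Cauchy tails and $u\circ T$ has logarithmic growth, so the right side of \eqref{eupper} tends to
$n\av{u(T)}_\sigma$.

For each $i$ there are $\sum_\alpha\alpha_i=kh_k/n$ pairs $(\alpha,b)$ in \eqref{tree}. For a
uniformly chosen pair,
\[
(s_1,\dots,s_{i-1},\,s_{i-1}+b,\,s_i,\dots,s_d)/k
\]
tends in law to the order statistics of $n$ uniform variables. With $U_0=0$, the pair
$(U_{i-1}/U_{i+1},U_{i-1}/U_i)$ has the law of $(R,R')$ in Proposition \ref{oned}, and is
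independent of the earlier ratios. Writing $y,y'$ for the variables attached to the two strings,
the summand in \eqref{tree} is
\[
\log|y-y'|+\log\frac{S_i(y_{<i},y)-S_i(y_{<i},y')}{y-y'}+\sum_{j<i}\half\log(1+S_j^2).
\]
The second term is bounded and continuous, and the third has logarithmic growth. The conditional
mean of the first is \eqref{rr}. It is bounded in $L^2$, since $1-r\ge(\alpha_i+1)/(k+1)$ and each
value of $\alpha_i$ has probability $O(1/k)$. We may thus pass to the limit in all three terms. By
\eqref{YY}, the mean summand tends to
\[
i\lambda_i+q_i+\sum_{j<i}\delta_j,\qquad
q_i:=\Big\langle\log\frac{S_i(y_{<i},Y)-S_i(y_{<i},Y')}{Y-Y'}\Big\rangle ,
\]
where $y_{<i}$ has density $p_1\cdots p_{i-1}$ and is independent of $(Y,Y')$. In view of
\eqref{round} and \eqref{uT}, the limit of \eqref{eupper} is
\[
-a_n+\sum_iq_i+\sum_i(d-i)\delta_i\ \le\ n\int\varphi_\mu\,\dd\tau+n\sum_i\delta_i .
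\]
Since $n-(d-i)=i+1$, formula \eqref{cov} turns this into
\begin{equation}\label{deficit}
a_n-\log Z\ \ge\ \sum_{i=1}^d\Big(q_i-\av{\log\partial_iS_i}_\sigma\Big).
\end{equation}
A difference quotient is the mean of the derivative. So Jensen's inequality gives
$q_i\ge\av{\log\partial_iS_i(y_{<i},W)}$, and $W$ has density $p_i$. Every term on the right of
\eqref{deficit} is therefore nonnegative, which proves \eqref{eMT}.

\emph{Equality.} Suppose that equality holds for a general $\mu$, define $Z$ and $\tau$ as before,
and take $\mu_j$ from Proposition \ref{basic}(a). Then $\log Z_j\le a_n(\mu_j)\le\log Z$, and
Fatou's lemma gives $Z_j\to Z$. So the left side of \eqref{deficit} for $\mu_j$ tends to zero, and
$\tau_j\to\tau$ in total variation by Scheff\'e's lemma. As $\tau$ has a positive density, the maps
$S_1^{(j)}$ converge pointwise to the increasing map $S_1$ carrying $p_1$ to the law of $t_1$ under
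$\tau$.

The term $i=1$ of \eqref{deficit} is the average, over the interval with endpoints $Y,Y'$, of the
relative entropy of its uniform law with respect to the law on it proportional to $(S_1^{(j)})'$.
Along a subsequence this entropy tends to zero for almost every interval. By Pinsker's inequality
$S_1$ is affine on each such interval, and hence on $\R$. Thus $t_1$ has a Cauchy law under $\tau$,
and for some $\zeta\in\C\setminus\R$ and $c\in[-\infty,\infty)$,
\[
u_\tau\big((v_0,v_1,0,\dots,0)\big)=\log|v_0+v_1\zeta|+c .
\]
The orthonormal coordinates were arbitrary. So on every plane, $e^{2u_\tau}$ is either zero or a
positive definite quadratic form. It is positive almost everywhere, hence at every nonzero vector,
and it obeys the parallelogram law. It is therefore a positive definite quadratic form on $\R^n$.
By Proposition \ref{basic}(c), $\tau$ is angular Gaussian, with density proportional to
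$\|A^T\xi\|^{-n}$ for some $A$. Hence $u_\mu-\log\|A^T\xi\|$ is almost everywhere constant, and
$\mu=\sigma_A$.
\end{proof}

\begin{remark}
The use of a monotone map and Jensen's inequality to prove the logarithmic
Hardy--Littlewood--Sobolev inequality on the line is found in Calvez and Carrillo \cite{CC12}.
Factorisations of multivariate Vandermonde determinants are well known in interpolation theory; see
e.g.\ \cite{CP05}. What keeps the constant sharp for $n\ge3$ is Proposition \ref{oned}.
\end{remark}

\subsection{Moser--Trudinger Inequality --- Complex Version}
Here we prove an inequality on every Grassmannian. For $F\subset\C^n$ of dimension $k$ let
\[
\Phi_\mu(F)=\av{\log V(P_Fx_1,\dots,P_Fx_k)}_\mu-\av{\log V(P_Fx_1,\dots,P_Fx_k)}_\sigma .
\]
For $k=1$ this is $\varphi_\mu$, and for $k=n$ it is $-a_n$.

Put $dd^c=\frac{\mathrm i}\pi\partial\bar\partial$, $\theta_0=dd^c\log\|\xi\|$ and
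$\theta_\varphi=\theta_0+dd^c\varphi$. For continuous $\varphi$ with $\theta_\varphi\ge0$, the
Monge--Amp\`ere energy on $\PP F$ is
\[
\mathcal E_F(\varphi)=\sum_{l=0}^{k-1}\int_{\PP F}\varphi\;\theta_\varphi^l\wedge\theta_0^{k-1-l},
\qquad \mathcal E=\mathcal E_{\C^n}.
\]
It is increasing in $\varphi$, and $\mathcal E_F(\varphi+c)=\mathcal E_F(\varphi)+kc$
\cite[\S2]{BBGZ13}. It is thus continuous under uniform convergence.

Let $\mu$ be regular and $\varphi=\varphi_\mu$. The Poincar\'e--Lelong formula, applied $l$ times,
gives the equality of currents
\begin{equation}\label{crofton}
[\PP F]\wedge\theta_\varphi^l=\av{[\PP(F\cap x_1^\perp\cap\dots\cap x_l^\perp)]}_\mu ,\qquad l<k .
\end{equation}
In particular $\theta_\varphi>0$, since $\mu$ dominates a multiple of $\sigma$. Writing $V$ as a
product of distances and using \eqref{mean} and \eqref{crofton}, we find
\begin{equation}\label{dict}
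\Phi_\mu(F)=\mathcal E_F(\varphi_\mu),\qquad a_n(\mu)=-\mathcal E(\varphi_\mu).
\end{equation}

We need three results of K\"ahler geometry. In them $s$ ranges over the strip
$0<\operatorname{Re}s<1$, and $\theta_G$ is the invariant form on $G_{k,n}$ in the class of the
Pl\"ucker hyperplane bundle. The Ricci form of $\omega_{k,n}$ is $n\theta_G$.
\begin{enumerate}
\item[(i)] If $\varphi$ is smooth and $\theta_\varphi>0$, there is a $C^1$ function
$\varphi_t(\xi)$ on $[0,1]\times\PP\C^n$, the weak geodesic, with $\varphi_0=0$ and
$\varphi_1=\varphi$. It satisfies $\theta_0+dd^c\varphi_{\operatorname{Re}s}\ge0$ jointly in
$(s,\xi)$, and $\mathcal E(\varphi_t)=t\,\mathcal E(\varphi)$. See \cite{Ch00,CTW17} and
\cite[\S6]{BBGZ13}.
\item[(ii)] If $\Psi_t$ is bounded and $\theta_G+dd^c\Psi_{\operatorname{Re}s}\ge0$ jointly in
$(s,F)$, then $-\log\int e^{-2n\Psi_t}\dd\omega_{k,n}$ is convex in $t$. This is Berndtsson's
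theorem \cite{Bn15} for the Fano manifold $G_{k,n}$.
\item[(iii)] The energy $\mathcal E$ extends to all $\theta_0$-plurisubharmonic functions, and is
upper semicontinuous in $L^1$. Among those of finite energy,
$2\mathcal E(\varphi)+\log\int e^{-2n\varphi}\dd\sigma$ has maximum $0$, attained only by
K\"ahler--Einstein potentials \cite[Prop.~2.4 and Th.~D]{BBGZ13}. By the Bando--Mabuchi theorem in
the form of \cite{Bn15}, these are the functions $\log(\|A^\dagger\xi\|/\|\xi\|)$ with $A$
invertible.
\end{enumerate}

\begin{proposition}\label{grass}
Let $\beta=2$, $1\le k<n$ and $a_n(\mu)<\infty$. Then
\[
\log\int e^{-2n\Phi_\mu(F)}\,\dd\omega_{k,n}(F)\ \le\ 2k\,a_n(\mu).
\]
\end{proposition}

\begin{proof}
For each $F$, $\Phi_\mu(F)$ is weakly upper semicontinuous in $\mu$. By Proposition \ref{basic}(a)
and Fatou's lemma we may therefore take $\mu$ regular. Let $\varphi_t$ be the geodesic from $0$ to
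$\varphi_\mu$, and put $\Psi_t(F)=\mathcal E_F(\varphi_t)$.

Let $\pi_*$ be integration over the fibres of the incidence manifold $\{(s,F,\xi):\xi\in\PP F\}$,
and let $\Omega=\theta_0+dd^c\varphi_{\operatorname{Re}s}\ge0$ there. The form $\pi_*\theta_0^k$ is
invariant. It has integral one over a line of $G_{k,n}$, because such a line sweeps out a linear
space of projective dimension $k$. So $\pi_*\theta_0^k=\theta_G$. For a smooth family $\varphi_t$
this gives
\[
\theta_G+dd^c\Psi=\pi_*\Big(\theta_0^k+(\Omega-\theta_0)\wedge\sum_{l=0}^{k-1}
\Omega^l\wedge\theta_0^{k-1-l}\Big)=\pi_*\Omega^k\ge0 .
\]
Convolution in $t$ and over the unitary group preserves $\Omega\ge0$ and approximates the geodesic
locally uniformly by smooth families. Hence $\theta_G+dd^c\Psi\ge0$ for the geodesic too.

By (ii), $f(t)=-\log\int e^{-2n\Psi_t}\dd\omega_{k,n}$ is convex. It is continuous on $[0,1]$, with
$f(0)=0$. As $t\downarrow0$, $\varphi_t/t\to\dot\varphi_0$ uniformly, and the probability measures
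in the definition of $\mathcal E_F(\varphi_t)$ tend weakly to $\theta_0^{k-1}$. So $\Psi_t(F)/t$
tends boundedly to $k\int_{\PP F}\dot\varphi_0\,\theta_0^{k-1}$. The same reasoning for $F=\C^n$
gives $\mathcal E(\varphi_\mu)=n\int\dot\varphi_0\,\dd\sigma$. Consequently
\[
f(1)\ge f'(0^+)=2nk\int\dot\varphi_0\,\dd\sigma=2k\,\mathcal E(\varphi_\mu),
\]
and \eqref{dict} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MT} for $\beta=2$]
The inequality is the case $k=1$ of Proposition \ref{grass}. By \eqref{dict} and semicontinuity,
$\mathcal E(\varphi_\mu)\ge\limsup\mathcal E(\varphi_{\mu_j})\ge-a_n(\mu)$. If equality holds in
\eqref{eMT}, then $\varphi_\mu$ is a maximiser in (iii), and Proposition \ref{basic}(c) applies.
\end{proof}

\begin{remark}
For $k=1$ the geodesic argument is Berndtsson's proof of the Ding--Tian inequality. For general
$k$, Proposition \ref{grass} may be compared with the theorem of Milman and Yehudayoff \cite{MY23}
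on affine quermassintegrals. There the integrand is the $(-n)$-th power of the volume of a
projection of a real convex body. For a zonoid that volume is an arithmetic mean of $V$, whereas
$e^{\Phi_\mu}$ is a normalised geometric mean.
\end{remark}

\subsection{Moser--Trudinger Inequality --- Quaternion Version}
Regard $\HH^n$ as $\C^{2n}$, with Hermitian product $(z,\xi)$ equal to the complex part of
$z^\dagger\xi$. If $x$ has law $\mu$ and $q$ is an independent uniform unit quaternion, let
$\tilde\mu$ be the law of $xq$ in $\PP\C^{2n}$. The squared modulus of the complex part of $q$ is
uniform on $[0,1]$, so
\begin{equation}\label{q}
\av{\log|(xq,\xi)|}_q=\log|x^\dagger\xi|-\half .
\end{equation}
As $\tilde\sigma$ is uniform, it follows that $\varphi_{\tilde\mu}=\varphi_\mu$. The left side of
\eqref{eMT} is thus the same for $\mu$ and for $\tilde\mu$, and our task is to compare the right
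sides. A quaternion column amounts to the pair of complex columns $x,x\qj$. We first find the
effect of replacing one such pair by two independent columns.

\begin{proposition}\label{pair}
Let $\nu$ be regular on $\PP\HH^p$, $p\ge1$. For independent $z_l$ with law $\tilde\nu$ and $x$
with law $\nu$, put
\[
\Gamma(\nu)=\av{\log|\det[z_1,\dots,z_{2p}]|}-\av{\log|\det[z_1,\dots,z_{2p-2},x,x\qj]|},
\]
the determinants being complex. Then $\Gamma(\nu)\ge\Gamma(\sigma)=-1/(2(2p-1))$.
\end{proposition}

\begin{proof}
For $\nu=\sigma$ the vectors may be replaced by Gaussian ones, since their lengths cancel in the
mean. With $\psi$ the digamma function, Gram--Schmidt orthogonalisation gives
$\Gamma(\sigma)=\half(\psi(2p-1)-\psi(2p))$, which is the stated value. For $p=1$ there is only one
$\nu$, so let $p\ge2$.

\emph{An integral formula.} Let $F$ be the complex plane orthogonal to $z_1,\dots,z_{2p-2}$, and put
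\[
K(x,x')=\av{\log|\det[P_F(xq),P_F(x'q')]|}_{q,q'} .
\]
Expanding $xq$ and $xq'$ in $x,x\qj$ shows that $K(x,x)=\log|\det[P_Fx,P_F(x\qj)]|-\half$. So for
independent $x,x'$ with law $\nu$,
\[
\Gamma(\nu)+\half=\half\av{K(x,x')+K(x',x)-K(x,x)-K(x',x')}.
\]
Let $u_x(\xi)=\log|x^\dagger\xi|$, which almost surely is smooth on $F\setminus\{0\}$. By
\eqref{q}, $dd^cu_x$ is the law of the point of $\PP F$ orthogonal to $xq$. With unit
representatives,
\[
K(x,x')=\av{\log\|P_F(xq)\|}_q+\int_{\PP F}u_{x'}\,dd^cu_x-\half .
\]
Setting $h=u_x-u_{x'}$, the combination of four terms above is
\[
-\int_{\PP F}h\,dd^ch=\frac{\mathrm i}\pi\int_{\PP F}\partial h\wedge\bar\partial h .
\]
Define $\eta=\frac{\mathrm i}{2\pi}\av{\partial h\wedge\bar\partial h}_{x,x'}$ on $\PP\C^{2p}$.
This nonnegative form is continuous, since the singularities $|x^\dagger\xi|^{-2}$ lie in real
codimension four. With $\theta=dd^cu_\nu>0$, averaging over $F$ by \eqref{crofton} gives
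\begin{equation}\label{trace}
\Gamma(\nu)+\half=\int\eta\wedge\theta^{2p-2}
=\frac1{2p-1}\int(\operatorname{Tr}_\theta\eta)\;\theta^{2p-1},\qquad \int\theta^{2p-1}=1 .
\end{equation}

\emph{A pointwise bound.} Fix $\xi$. Define complex linear forms $A_x,B_x$ on $\HH^p$ by
\[
(x^\dagger\xi)^{-1}x^\dagger v=A_x(v)+\qj B_x(v).
\]
If $x^\dagger\xi=a+\qj b$ and $x^\dagger v=a'+\qj b'$ with $a,b,a',b'$ complex, then
\[
A_x(v)=\frac{\bar aa'+\bar bb'}{|a|^2+|b|^2},\qquad B_x(v)=\frac{ab'-ba'}{|a|^2+|b|^2}.
\]
Since $u_x=\half\log(|a|^2+|b|^2)$, we have $\partial u_x(v)=\half A_x(v)$, and the complex Hessian
of $u_x$ is $\half|B_x(v)|^2$. As Hermitian forms on the tangent space $\HH^p/\xi\C$, therefore,
\[
\theta(v)=\half\av{|B_x(v)|^2}_\nu,\qquad
\eta(v)=\tfrac14\av{|A_x(v)-\av{A_x(v)}_\nu|^2}_\nu .
\]
For $v=\xi\qj$ we have $A_x=0$ and $B_x=1$. So this vector lies in the kernel of $\eta$, and its
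$\theta$-orthogonal complement is represented by
\[
H=\{v:\av{A_x(v)}_\nu=\av{B_x(v)}_\nu=0\}.
\]
This is a quaternion subspace of complex dimension $2p-2$. From $B_x(v\qj)=\overline{A_x(v)}$ we get
$2\eta(v)=\theta(v\qj)$ on $H$. As $v\mapsto v\qj$ is a Euclidean isometry of $H$, the forms $2\eta$
and $\theta$ have equal determinants there. The inequality of the arithmetic and geometric means
gives $\operatorname{Tr}_\theta\eta\ge p-1$. By \eqref{trace},
$\Gamma(\nu)\ge\frac{p-1}{2p-1}-\half=\Gamma(\sigma)$.
\end{proof}

\begin{proposition}\label{double}
For every probability measure $\mu$ on $\PP\HH^n$ we have $a_{2n}(\tilde\mu)\le2a_n(\mu)$, the left
side being formed over $\C$ and the right side over $\HH$.
\end{proposition}

\begin{proof}
By Proposition \ref{basic}(a), for both fields, we may take $\mu$ regular. For $0\le l\le n$ let
\[
e_l(\mu)=\av{\log|\det[x_1,x_1\qj,\dots,x_l,x_l\qj,z_1,\dots,z_{2n-2l}]|},
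\]
where the $x$'s have law $\mu$, the $z$'s have law $\tilde\mu$, and all are independent. Then
$e_0(\sigma)-e_0(\mu)=a_{2n}(\tilde\mu)$ and $e_n(\sigma)-e_n(\mu)=2a_n(\mu)$.

For $l<n$, condition on $x_1,\dots,x_l$ and project onto their quaternion orthogonal complement.
The projected direction has a regular law $\nu$ on $\PP\HH^{n-l}$, which is uniform if $\mu=\sigma$.
The factor $V(x_1,\dots,x_l)^2$ and the lengths of the projections contribute equally to $e_l$ and
$e_{l+1}$. Hence, by Proposition \ref{pair},
\[
e_l(\mu)-e_{l+1}(\mu)=\av{\Gamma(\nu)}\ge e_l(\sigma)-e_{l+1}(\sigma).
\]
Summing over $l$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MT} for $\beta=4$]
By the complex case in dimension $2n$ and Proposition \ref{double},
\[
\log\int e^{-4n\varphi_\mu}\,\dd\sigma\le2a_{2n}(\tilde\mu)\le4a_n(\mu).
\]
If equality holds, then $\tilde\mu$ is angular Gaussian over $\C$, so $e^{2u_\mu}$ is a positive
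definite real quadratic form. It is invariant under right multiplication by unit quaternions, and so
equals $\|A^\dagger\xi\|^2$ for a quaternion matrix $A$. Proposition \ref{basic}(c) gives
$\mu=\sigma_A$.
\end{proof}

\begin{remark}
The idea of looking for such a comparison comes from the conformal geometry of $S^4=\PP\HH^2$, where
the fourth order Moser--Trudinger functional is compared with a fully nonlinear one of second
order; see Chang and Yang \cite{ChY03}.
\end{remark}

\begin{remark}
The integral in \eqref{eMT} is a constant multiple of the volume of $\{\xi:u_\mu(\xi)\le0\}$. Over
$\R$ this set is the dual $L_0$ centroid body. Adamczak, Paouris, Pivovarov and Simanjuntak
\cite{APPS22} bound its volume, for a vector with a bounded density, in terms of the rearranged
density. The bound \eqref{eMT} involves only the mean logarithm of the determinant, and applies to
singular laws as well.
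\end{remark}

\section{Applications}\label{s4}
\subsection{Entropy of the Span}
Let $\tau_N$ be the law of $\operatorname{Span}\{x_1,\dots,x_N\}$. Thus
$D_N=\int\log(\dd\tau_N/\dd\omega_{N,n})\,\dd\tau_N$, with the value $\infty$ if there is no
density. We use the Gibbs inequality: for $f$ bounded below with $e^f$ integrable,
\begin{equation}\label{gibbs}
\int f\,\dd\tau_N\le D_N+\log\int e^f\,\dd\omega_{N,n}.
\end{equation}

\begin{theorem}\label{ent}
Let $\beta\in\{1,2,4\}$ and $1\le N<n$. Suppose that $N$ independent samples from $\mu$ are almost
surely linearly independent, and that $D_N<\infty$. Then $a_{N+1}<\infty$ and
\[
D_N\ \ge\ \beta\big(Na_{N+1}-(N+1)a_N\big)\ \ge\ \beta a_2\ \ge\ 0 ,
\]
where $a_2>0$ unless $\mu=\sigma$. For $n=N+1$, the first inequality is an equality if and only if
$\mu$ is angular Gaussian.
\end{theorem}

\begin{proof}
The integral of $\operatorname{dist}(x,E)^{-1/2}$ against $\omega_{N,n}$ is finite and independent
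of the unit vector $x$. By \eqref{gibbs}, the logarithm of the distance from $x_{N+1}$ to the span
of $x_1,\dots,x_N$ has finite mean. Distances to spans of fewer vectors are larger, so
$a_{N+1}<\infty$. Next,
\[
Na_{N+1}-(N+1)a_N=\sum_{k=1}^Nk\,b_k ,
\]
and the assertions involving $a_2$ follow from Proposition \ref{basic}(b).

Suppose that $n=N+1$, and identify a hyperplane with its normal. By \eqref{step},
$\int\varphi_\mu\,\dd\tau_N=a_N-a_n$. Taking $f=-\beta n\varphi_\mu$ in \eqref{gibbs} and applying
Theorem \ref{MT},
\[
D_N\ge\beta n(a_n-a_N)-\beta a_n=\beta\big(Na_{N+1}-(N+1)a_N\big).
\]
Equality here forces equality in Theorem \ref{MT}, so $\mu$ is angular Gaussian. The converse is
Proposition \ref{ex}.

For $n>N+1$ let $F$ be a uniformly random subspace of dimension $N+1$, and let $\mu_F$ be the law of
the direction of $P_Fx$. For almost every $F$, the projection carries $\tau_N$ to the law of the
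span for $\mu_F$, and $\omega_{N,n}$ to the uniform law on hyperplanes of $F$. Relative entropy does
not increase under maps, so
\[
D_N\ge\beta\big(Na_{N+1}(\mu_F)-(N+1)a_N(\mu_F)\big).
\]
For $k\le N+1$ linearly independent vectors, the mean over $F$ of $\log V(P_Fx_1,\dots,P_Fx_k)$ is
$\log V(x_1,\dots,x_k)$ plus a finite constant. Hence $\av{a_k(\mu_F)}_F=a_k(\mu)$, and averaging
over $F$ completes the proof.
\end{proof}

\begin{remark}
The affine hull of $N$ independent points $m_k\in\F^N$ corresponds to the span of the vectors
$(1,m_k)\in\F^{N+1}$. So Theorem \ref{ent} also bounds the relative entropy of a random affine
hyperplane, with respect to the image of $\omega_{N,N+1}$. The extremal laws are then the affine
images of the density proportional to $(1+\|m\|^2)^{-\beta(N+1)/2}$.
\end{remark}

\subsection{Entropy of the Span --- Higher Codimension}
Over $\C$, Proposition \ref{grass} allows us to avoid the projection in the last proof.

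\begin{theorem}\label{entC}
Let $\beta=2$, $1\le N<n$ and $a_n(\mu)<\infty$. Then $D_N\ge2(Na_n-na_N)$. Equality holds for every
angular Gaussian $\mu$.
\end{theorem}

\begin{proof}
With $E=\operatorname{Span}\{x_1,\dots,x_N\}$ we have
\[
V(x_1,\dots,x_n)=V(x_1,\dots,x_N)\,V(P_{E^\perp}x_{N+1},\dots,P_{E^\perp}x_n).
\]
Hence $\int\Phi_\mu(E^\perp)\,\dd\tau_N(E)=a_N-a_n$. Take $f(E)=-2n\Phi_\mu(E^\perp)$ in
\eqref{gibbs}, and $k=n-N$ in Proposition \ref{grass}. This gives
\[
D_N\ge2n(a_n-a_N)-2(n-N)a_n=2(Na_n-na_N).
\]
The last assertion is Proposition \ref{ex}.
\end{proof}

\begin{remark}
Proposition \ref{ex} suggests that $D_N\ge\beta(Na_n-na_N)$ for all $N<n$ also when $\beta=1,4$. For
these two fields we have proved this only for $N=n-1$.
\end{remark}

\end{document}
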